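# AN EXPONENTIAL HIERARCHY OF 0-1 CUTTING PLANES BY COEFFICIENT SIZE, STARTING FROM MAXIMAL COVERS

Claude

*Autonomous unpublished manuscript*

**Resumen**

Para cada entero fijo $k\ge 1$ se construyen sistemas infactibles de restricciones de tipo mochila, de tamaño acotado, en $n$ variables 0-1. Su infactibilidad se demuestra con $O(n)$ cortes de Chvátal-Gomory de coeficientes acotados en valor absoluto por $k+1$. Si la cota es $k$, se necesitan $2^{\Omega(n)}$ pasos, aunque se permitan restricciones subrogadas arbitrarias y ramificación sobre variables. El caso $k=1$ incluye todos los cubrimientos maximales. Las constantes dependen de $k$.

**Palabras clave:** Cubrimientos maximales, planos de corte, ramificación y corte, tamaño de los coeficientes

**Abstract**

For every fixed integer $k\ge 1$ we construct infeasible systems of knapsack constraints of bounded size in $n$ binary variables. Their infeasibility is proved by $O(n)$ Chvátal-Gomory cuts with coefficients of absolute value at most $k+1$. If the coefficients of the cuts are integers of absolute value at most $k$, then $2^{\Omega(n)}$ steps are needed, even when cuts may be generated recursively from arbitrary surrogate constraints and combined with branching on variables. The case $k=1$ includes all maximal covers, so allowing the coefficient 2 can reduce an exponential effort to a linear one. The same separation holds for systems of clauses of bounded width. All constants depend on $k$.

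**Keywords:** Maximal covers, cutting planes, branch-and-cut, coefficient size, proof length

**Mathematics Subject Classification:** 90C10, 90C57, 03F20

## 1 Introduction

Consider a system of knapsack constraints with integer data,

$$Ax\le b,\qquad x\in\{0,1\}^n. \tag{S}$$

Certifying the optimality of a solution to a 0-1 program amounts to proving that such a system is infeasible. The simplest cuts for this task are those induced by covers, whose coefficients are $0$, $1$ and $-1$. Muñoz [19] gives a procedure for listing all maximal covers implied by a constraint, and proposes using them within branch-and-cut.

We ask how much is lost by using only these cuts. A knapsack constraint has the same 0-1 solutions as its cover inequalities [2], and further covers can be extracted from linear combinations of constraints and earlier cuts. One might therefore expect covers to imitate cuts with slightly larger coefficients at a polynomial cost.

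We prove that they cannot, and that the same happens at every level. For each fixed $k\ge1$ there are systems that are refuted by $O(n)$ cuts with coefficients bounded by $k+1$, whereas every branch-and-cut proof with coefficients bounded by $k$ and branching on variables has size $2^{\Omega(n)}$ (Theorem 3). The lower bound is the largest possible, up to the constant in the exponent.

Exponential lower bounds for branch-and-cut with lifted covers of a given knapsack constraint appear in [15, 17]; there the cuts are not generated recursively. Recursive cutting plane proofs come from [7, 8]. Exponential lower bounds for them are proved in [5] for small coefficients and in [20] for arbitrary ones, but these bounds do not distinguish one coefficient size from another. The effect of coefficient size on proof length was raised in [6].

The closest work is that of Galesi, Pudlák and Thapen [13] and of de Rezende et al. [10]. The former introduce proofs with coefficients bounded by a constant. They show that coefficients bounded by 2 suffice for short proofs of the pigeonhole principle, and they prove a space lower bound for constant coefficients. The latter separate polynomial from unbounded coefficients when length and space are restricted simultaneously. Lauria and Thapen [18] simulate semantic proofs with constant coefficients by syntactic proofs with polynomial coefficients. We know of no earlier separation in length between two constant bounds.

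Two general ideas in our proof are borrowed. One is to replace the variables of a hard system by blocks of new variables, as in [14]. The other is to answer local queries consistently on an expander, as in [1, 3]. The lattice construction of Section 3 is what distinguishes $k$ from $k+1$.

The paper is organized as follows. Section 2 defines the proofs under study. Section 3 constructs the lattice points used in each block of variables, and Section 4 gives the properties of flows that we need. Section 5 defines the systems and their short refutations. Section 6 proves the lower bound, and Section 7 states the conclusions.

## 2 Covers and refutations. Basic concepts and results

After complementing variables, a knapsack constraint reads $\sum_j a_jx_j\le b$ with positive coefficients on its support. A **minimal cover** is an inclusion-minimal set $C$ with $\sum_{j\in C}a_j>b$. It induces the inequality $\sum_{j\in C}x_j\le |C|-1$, which is a clause. The **cover formulation** of (S) consists of these inequalities for all constraints of (S). The maximal covers of [19] induce stronger inequalities, still with coefficients in $\{0,1,-1\}$.

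**Definition 1.** *A **statement** is a triple $(\sigma,c,d)$, where $\sigma$ is a partial 0-1 assignment, $c\in\mathbb Z^n$ and $d\in\mathbb Z$. A point $x\in\{0,1\}^n$ **satisfies** it if $x$ does not extend $\sigma$ or $cx\le d$.*

**Definition 2.** *A **$k$-refutation** of (S) is a sequence of statements that ends with $(\emptyset,0,-1)$, in which every statement $(\sigma,c,d)$ has $\|c\|_\infty\le k$ and is obtained by one of the following rules.*

*(1) **Surrogate rule.** Take a non-negative linear combination of the constraints of (S) and of the inequalities $c'x\le d'$ of earlier statements $(\sigma',c',d')$ with $\sigma'\subseteq\sigma$. Every 0-1 point that extends $\sigma$ and satisfies this combination must satisfy $cx\le d$.*

*(2) **Two-premise rule.** Take two earlier statements. Every 0-1 point that satisfies both must satisfy $(\sigma,c,d)$.*

*Its **length** is the number of statements.*

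The multipliers and the coefficients of a surrogate constraint are unrestricted. At the node of a search tree defined by $\sigma$, rule (1) gives every cover implied by a constraint or a surrogate constraint. It also gives every Chvátal-Gomory cut of the current LP relaxation with coefficients bounded by $k$, and it gives $(\sigma,0,-1)$ when that relaxation is infeasible. Rule (2) contains the semantic rule of [11], and it closes a node whose two children have been closed.

Hence a branch-and-cut proof that branches on variables and uses such cuts yields a $k$-refutation with one statement per cut and per node. Complete enumeration shows that every infeasible system has a 1-refutation of length less than $2^{n+1}$.

For the upper bound we use much weaker rules.

**Definition 3.** *An **elementary $K$-derivation** is a sequence of integer inequalities with coefficients of absolute value at most $K$. Each of them is a constraint, a bound $x_j\ge0$ or $x_j\le 1$, or an inequality $cx\le d$ such that*

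$$c=\lambda_1c_1+\lambda_2c_2,\qquad d\ge\lfloor\lambda_1d_1+\lambda_2d_2\rfloor$$

*for two earlier inequalities $c_ix\le d_i$ and some $\lambda_1,\lambda_2\ge0$. It is an **elementary $K$-refutation** if it ends with $0\le-1$.*

Every elementary $K$-refutation is a $K$-refutation. The next result is in the spirit of [16].

**Proposition 1.** *Let $K\ge2$. A satisfiable knapsack constraint on $p$ variables, with integer data and coefficients bounded by $K$ in absolute value, has an elementary $K$-derivation from its minimal cover inequalities. The length is bounded by a function of $p$ and $K$.*

Proof. Complement variables so that the constraint reads $ay\ge b$ with $a>0$. Its minimal cover inequalities then have the form $\sum_{j\in C}y_j\ge1$. We derive every inequality $a'y\ge b'$ that it implies on 0-1 points, with $a'\in\{0,\dots,K\}^p$ and $b'\in\{0,\dots,Kp\}$. We use induction on $b'$ and, for fixed $b'$, on $\sum_j(K-a'_j)$.

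If $b'=0$, add multiples of bounds. If $b'=1$, the support of $a'$ contains a minimal cover; add multiples of bounds to its inequality.

Let $b'\ge2$. If $0<a'_j<K$ for some $j$, then the inequalities

$$a'y-y_j\ge b'-1\qquad\text{and}\qquad a'y+y_j\ge b'$$

are implied by the constraint and have already been derived. Their average rounds to $a'y\ge b'$.

Otherwise $a'y=K\sum_{j\in U}y_j$ for some set $U$. The inequality $\sum_{j\in U}y_j\ge\lceil b'/K\rceil$ is implied, and it has been derived because $\lceil b'/K\rceil<b'$. Multiply it by $K$ and weaken the right-hand side. ■

Example 1. *The maximal covers of $x_1+x_2+x_3+x_4+2x_5\le3$ induce*

$$x_1+x_2+x_3+x_4+x_5\le3,\qquad x_i+x_j+x_5\le2\quad(1\le i<j\le4).$$

*The point $(\frac12,\frac12,\frac12,\frac12,1)$ satisfies all of them and violates the constraint. Thus the constraint is not a linear consequence of its maximal covers, although Proposition 1 recovers it with $K=2$.*

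## 3 Lattice points that hide most of a family of linear forms

Fix $k\ge1$. We call a vector **small** if its entries are integers of absolute value at most $k$.

A vector $a$ with entries bounded by $k+1$ is the difference of two small vectors, say $a=c'-c$. So a $k$-refutation can work with the form $ax$ on a hyperplane $cx=d$. Reasoning on one face after another in this way is known to be powerful [9, 12]. We shall place many forms on the same variables, so that one choice of $c$ gives access to only a few of them.

Let $L$ be a positive integer and let $J=\{-(k+1),\dots,k+1\}^L$. Let $R$ be the matrix with $L$ rows whose column indexed by $j\in J$ is $j$ itself. It has rank $L$, and $R\mathbf 1=0$. Entry $j$ of a combination $\mu R$ of its rows is $\mu\cdot j$. Define

$$\tau=k(2k+3)\ln(2k+1).$$

**Lemma 1.** *(1) No non-zero small vector lies in the row space of $R$.*

*(2) Let $c\in\mathbb Z^J$ be small and non-zero. There is a set $T\subseteq\{1,\dots,L\}$ with $|T|\le\tau$ such that, whenever $\lambda c+\mu R$ is small, $\mu_t=0$ for all $t\notin T$.*

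Proof. Suppose that $\mu$ has $p$ non-zero entries. Then $\mu\cdot j$ takes at least $(2k+2)p+1$ values on $J$, since we can pass from its minimum to its maximum by changing one coordinate of $j$ by one unit at a time. A small vector takes at most $2k+1$ values. This proves (1).

For (2), choose small vectors $c^i=\lambda_ic+\mu^iR$, $i=1,\dots,\ell$, such that $\mu^1,\dots,\mu^\ell$ is a basis of the span of all the vectors $\mu$ in question. Let $T$ be the union of their supports. We have

$$\mu^i\cdot j=c^i_j-\lambda_ic_j\qquad\forall j\in J.$$

Hence $\mu^i\cdot j$ takes at most $(2k+1)^2$ values. By the first paragraph, $\mu^i$ has at most $2k$ non-zero entries.

Likewise, $(\mu^1\cdot j,\dots,\mu^\ell\cdot j)$ takes at most $(2k+1)^{\ell+1}$ values. It takes at least $(2k+3)^\ell$ values, as we see by varying $j$ on $\ell$ coordinates where the $\mu^i$ have a non-singular minor. Since $\ln\frac{2k+3}{2k+1}\ge\frac{2}{2k+3}$, we obtain $\ell\le(k+\frac32)\ln(2k+1)$. Therefore $|T|\le2k\ell\le\tau$. ■

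Let $\pi$ be the orthogonal projection onto $\ker R$. By Lemma 1, $\pi(c)\ne0$ for every non-zero small $c$.

**Definition 4.** *The **type** of a non-zero small vector $c$ is $u(c)=\pi(c)/\|\pi(c)\|_2$. The finite set of types is denoted by $\mathcal U$.*

For each $u\in\mathcal U$ we fix the following objects.

- A small vector $c_u$ of type $u$, and the set $T_u$ that Lemma 1 gives for it.
- The space $V_u$ spanned by $c_u$ and the rows of $R$. It contains every small vector of type $u$.
- A basis $r_{u,1},\dots,r_{u,m}$ of $V_u^\perp$ consisting of integer vectors. Here $m=|J|-L-1\ge1$.
- Integer vectors $p_{u,1},\dots,p_{u,L}$ with $Rp_{u,t}=\Lambda e_t$ and $c_u\cdot p_{u,t}=0$, where $e_t$ is the $t$-th unit vector and $\Lambda$ is a positive integer common to all $u$ and $t$.

The vectors $p_{u,t}$ exist because $c_u$ and the rows of $R$ are linearly independent. Set

$$\beta=2\max_u\sum_t\|p_{u,t}\|_1,\qquad \eta=\beta+k\beta\max_{u,i}\|r_{u,i}\|_\infty,$$

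$$\rho=\eta+2mk\beta,\qquad \kappa=\beta+\rho\max_{u,i}\|r_{u,i}\|_1 .$$

**Lemma 2.** *For every $\Gamma>0$ there are integer vectors $q_u\in\ker R$, $u\in\mathcal U$, such that*

$$c\cdot q_{u(c)}\ge c\cdot q_{u'}+\Gamma$$

*for every non-zero small $c$ and every type $u'\ne u(c)$.*

Proof. By the Cauchy-Schwarz inequality, $c\cdot u(c)=\|\pi(c)\|_2>\pi(c)\cdot u'=c\cdot u'$. These finitely many strict inequalities survive when each type is replaced by a sufficiently close rational point of $\ker R$. Multiply these points by a large common denominator. ■

Fix such vectors; the value of $\Gamma$ is chosen in Section 5. Note that $\kappa$ does not depend on $\Gamma$.

**Definition 5.** *For $u\in\mathcal U$ and $z\in\{-1,0,1\}^L$, the **center** $Y(u,z)$ and the **cluster** $\mathcal K(u,z)$ are*

$$Y(u,z)=q_u+\sum_{t=1}^Lz_tp_{u,t},$$

$$\mathcal K(u,z)=\{Y(u,z)+a\,r_{u,i}\mid 1\le i\le m,\ a\in\mathbb Z,\ |a|\le\rho\}.$$

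*The $2m$ points $Y(u,z)\pm\rho r_{u,i}$ are the **tips** of the cluster.*

Every $X\in\mathcal K(u,z)$ satisfies

$$RX=\Lambda z,\qquad\|X-q_u\|_1\le\kappa. \tag{1}$$

Let $W$ be an integer that bounds $\|X\|_\infty$ over all clusters.

**Lemma 3.** *Suppose that $z$ and $z'$ agree on $T_u$, and let $c\in V_u$ be small. Then $c\cdot X$ is constant on $\mathcal K(u,z)\cup\mathcal K(u,z')$.*

Proof. Write $c=\lambda c_u+\mu R$. Then $c\cdot r_{u,i}=0$ for all $i$, and $c\cdot p_{u,t}=\Lambda\mu_t=0$ for all $t\notin T_u$. ■

The next result is what allows us to handle surrogate constraints.

**Proposition 2.** *Suppose that $z$ and $z'$ agree on $T_u$. Let $f(X)=\sum_{j\in J}f_j(X_j)$, where each $f_j$ is a concave function on $\{-W,\dots,W\}$ whose successive differences are integers in $[-k,k]$. Then the average of $f$ over the tips of $\mathcal K(u,z)$ is at most the maximum of $f$ over $\mathcal K(u,z')$.*

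Proof. Write $Y=Y(u,z)$, $Y'=Y(u,z')$ and $r_i=r_{u,i}$, and let $\bar f$ be the average in the statement. By concavity, the average of $f$ over each pair $Y\pm\rho r_i$ is at most $f(Y)$. So $\bar f\le f(Y)$. Also $\|Y-Y'\|_1\le\beta$, and therefore $f(Y')\ge f(Y)-k\beta$.

Let $J_1$ be the set of coordinates in which some $r_i$ is non-zero. If $j\notin J_1$, then the $j$-th unit vector is a small vector of $V_u$, so $Y_j=Y'_j$ by Lemma 3. If $j\in J_1$, then $[Y_j-\rho,Y_j+\rho]\subseteq[-W,W]$.

Suppose first that $f_j$ is not affine on $[Y_j-\eta,Y_j+\eta]$ for some $j\in J_1$. Its first and last differences on this interval then differ by at least 1. Hence $f_j(Y_j+a)+f_j(Y_j-a)$, which is non-increasing in $a\ge0$, drops by at least 1 at each step beyond $a=\eta$. Taking $i$ such that $r_i$ is non-zero in coordinate $j$, we get

$$f(Y+\rho r_i)+f(Y-\rho r_i)\le2f(Y)-(\rho-\eta).$$

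Consequently $\bar f\le f(Y)-(\rho-\eta)/(2m)=f(Y)-k\beta\le f(Y')$.

Now suppose that, for every $j\in J_1$, the function $f_j$ is affine on that interval, with slope $h_j$. Put $h_j=0$ for $j\notin J_1$. Then $h$ is small, and

$$f(X)=f(Y)+h\cdot(X-Y)$$

whenever $X$ agrees with $Y$ outside $J_1$ and $\|X-Y\|_\infty\le\eta$.

If $h\cdot r_i=0$ for all $i$, then $h\in V_u$, and Lemma 3 gives $f(Y')=f(Y)\ge\bar f$. Otherwise $|h\cdot r_i|\ge1$ for some $i$. Choose the sign in $X=Y'\pm k\beta r_i$ so that $h\cdot(X-Y')\ge k\beta$. This point belongs to $\mathcal K(u,z')$, agrees with $Y$ outside $J_1$ and satisfies $\|X-Y\|_\infty\le\eta$. Thus $f(X)\ge f(Y)-k\beta+k\beta\ge\bar f$. ■

## 4 Unit flows in a layered network

There is a constant $\epsilon_0>0$ with the following property: for every large even $N$, some cubic graph on $N$ vertices has at least $\epsilon_0|U|$ edges leaving each set $U$ of at most $N/2$ vertices [4]. Replace each edge by $\lceil50/\epsilon_0\rceil$ parallel edges. We obtain a connected $\Delta$-regular multigraph $H$, where $\Delta$ is an absolute constant, in which

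$$\text{at least }5N\text{ edges leave every }U\text{ with }N/10\le|U|\le9N/10. \tag{2}$$

We assume $N\ge10$. Our network consists of $L$ copies of $H$, called **layers** $1,\dots,L$. Each vertex of layer $t<L$ is joined to its copy in layer $t+1$ by a **link**. We orient all edges arbitrarily and fix a root $v_0$ in layer 1.

**Definition 6.** *A **unit flow** with **sink** $v^*$ assigns a value $z_e\in\{-1,0,1\}$ to each edge so that the net outflow at every vertex $v$ is $[v=v_0]-[v=v^*]$. Brackets denote indicators.*

The zero flow is a unit flow with sink $v_0$. An edge is **residual** from $v$ to $v'$ if the flow it carries from $v$ to $v'$ is less than 1. Sending one more unit along a simple residual path that starts at the sink gives a unit flow whose sink is the end of the path. We call this **augmenting**.

If a set of $p$ edges crossing a cut carries a net flow of at most $f$ in one direction, then

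$$\text{at least }(p-f)/2\text{ of them are residual in that direction.} \tag{3}$$

Indeed, each non-residual edge contributes 1 to the net flow, and each residual edge contributes at least $-1$.

For a set $F$ of edges, let $D_t(z,F)$ be the digraph of residual arcs inside layer $t$ that do not use edges of $F$.

**Definition 7.** *A set $F$ is **$t$-light** if it contains at most $N$ edges inside layer $t$. A unit flow $z$ is **$(F,t)$-free** if its sink lies in layer $t$ and reaches more than $N/2$ vertices in $D_t(z,F)$.*

Freeness is preserved when $F$ is replaced by a subset. The zero flow is $(\emptyset,1)$-free.

**Lemma 4.** *Let $z$ be a unit flow.*

*(1) If $F$ is $t$-light, then $D_t(z,F)$ has a strong component with more than $4N/5$ vertices.*

*(2) If $z$ is $(F,t)$-free, then each of more than $N/2$ vertices is the sink of an $(F,t)$-free flow that agrees with $z$ on $F$.*

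*(3) Let $z$ be $(F,t)$-free and let $F'$ be $t'$-light. If $t'=t$ or $|F|\le N/20$, then some $(F',t')$-free flow agrees with $z$ on $F$.*

Proof. (1) Let $U$ be a subset of layer $t$ with $N/10\le|U|\le9N/10$. At most $2N$ links meet $U$, so the net flow leaving $U$ inside the layer is at most $2N+1$. By (2) and (3), more than $N$ edges of the layer are residual out of $U$. Hence some arc of $D_t(z,F)$ leaves $U$.

Add the strong components one at a time in reverse topological order. No arc leaves any of the resulting unions, so their size must jump from below $N/10$ to above $9N/10$.

(2) Augment along a simple path $P$ of $D_t(z,F)$ from the sink to any vertex that it reaches. The new sink reaches every vertex of $P$ by going backwards. Every vertex that was reachable before is reachable from some vertex of $P$ without using edges of $P$. So the new flow is $(F,t)$-free.

(3) Let $Q$ be the large strong component of $D_{t'}(z,F')$. We claim that a residual path avoiding $F$ leads from the sink to $Q$. If $t'=t$, this follows from $N/2+4N/5>N$.

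If $|F|\le N/20$, let $Q_i$ be the large strong component of $D_i(z,F)$, for $i=1,\dots,L$. The sink reaches $Q_t$. The net flow between consecutive layers is at most 1 in either direction. By (3), at least $(N-1)/2$ of the links between them are residual in each direction. Fewer than $2N/5$ of these have an end outside the large components, and at most $N/20$ lie in $F$. Since $(N-1)/2\ge9N/20$, at least one remains. Thus the sink reaches $Q_{t'}$, and then $Q$, because these two sets intersect. This proves the claim.

Augment along a shortest such path. Only its last vertex lies in $Q$, so no edge with both ends in $Q$ changes. The new sink lies in $Q$, and the new flow is $(F',t')$-free. ■

## 5 A system of knapsack constraints with a short refutation

We partition the edges of the network into **bundles**, and give the edges of each bundle distinct **indices** in $\{1,\dots,L\}$.

- The $L$ copies of an edge of $H$ form a bundle. The copy in layer $t$ has index $t$.
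- The link between layers $t$ and $t+1$ has index $t$. For each vertex of $H$, its links of odd index form one bundle, and its links of even index form another.

There are $\gamma N$ bundles, where $\gamma=\Delta/2+2$. No two edges of a bundle share a vertex. For a unit flow $z$ and a bundle $g$, let $z_g\in\{-1,0,1\}^L$ list the flow on the edges of $g$ by index, with zeros at the unused indices.

We now fix the constants. Take $L=\lceil2\gamma\tau\rceil$, which determines $J$, $\Lambda$ and $\kappa$. Take $\Gamma=40\gamma kL\kappa$ in Lemma 2, which determines $W$. Finally, set

$$\varepsilon=2^{-20L(\gamma+1)},\qquad P=\lceil|J|(2k+2)(2W+1)/\varepsilon\rceil,\qquad M=P+2W.$$

All of these depend only on $k$. We assume $N\ge4\Lambda$.

Each bundle $g$ has a **block** of 0-1 variables $x_{g,j,l}$, where $j\in J$ and $1\le l\le M$. The $M$ variables with given $g$ and $j$ form a **class**. The total number of variables is $n=\gamma N|J|M$. For the edge $e$ of index $t$ in bundle $g$, and for each vertex $v$, define

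$$w_e(x)=\sum_{j\in J}j_t\sum_{l=1}^Mx_{g,j,l},\qquad \omega_v(x)=\sum_{e\text{ leaving }v}w_e(x)-\sum_{e\text{ entering }v}w_e(x).$$

The system is

$$2\,\omega_v(x)\ge2\Lambda[v=v_0]-1\qquad\text{for every vertex }v. \tag{4}$$

The edges at $v$ lie in different bundles, so the coefficients of $\omega_v$ are bounded by $k+1$. Each constraint involves at most $(\Delta+2)|J|M$ variables, and each variable occurs in at most $2L$ constraints. Each constraint is satisfiable on its own, since $M\ge P>\Lambda$ (note that $\Lambda\le(k+1)\|p_{u,t}\|_1\le (k+1)\,|J|\cdot 2W$, because $p_{u,t}$ is a difference of two centers).

**Theorem 1.** *The cover formulation of (4) has $O(n)$ inequalities, and it has an elementary $(k+1)$-refutation of length $O(n)$.*

Proof. There are $NL$ constraints of bounded size, each with a bounded number of minimal covers. On 0-1 points, the constraint of vertex $v$ is equivalent to

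$$\omega_v(x)\ge\Lambda[v=v_0]. \tag{5}$$

So (5) has the same minimal covers. By Proposition 1, it has an elementary $(k+1)$-derivation from them of bounded length.

Add the inequalities (5) one at a time, layer after layer. After the vertices of a set $U$ have been added, the left-hand side is a signed sum of the forms $w_e$ over the edges $e$ with exactly one end in $U$.

At most one layer is split by $U$. Moreover, the copies of any vertex of $H$ that belong to $U$ occupy an initial segment of the layers. Thus each bundle contributes at most one edge, and all coefficients stay bounded by $k+1$. The final sum is $0\ge\Lambda$. ■

## 6 The length of refutations with coefficients bounded by $k$

We fix a $k$-refutation of (4) and suppose that its length is less than $2^N$. We shall define a property that is preserved by both rules and fails for the last statement. Put

$$\theta=\frac{N}{20L}.$$

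### 6.1 Regular blocks

Let $s=(\sigma,c,d)$ be a statement with $c$ small. Consider the assignments of the class $(g,j)$ that are compatible with $\sigma$ and have exactly $a$ ones. Let $\varphi_{g,j}(a)$ be their largest contribution to $cx$.

This function is defined on an interval of integers. Its successive differences are the coefficients of the unfixed variables of the class, in non-increasing order. So it is concave, with integer differences in $[-k,k]$. Its **corners** are the two ends of its domain and the points where the difference changes. There are at most $2k+2$ corners.

Choose an offset $o_g\in\{W,\dots,W+P-1\}$ for each block. The **window** of the block is $[o_g-W,o_g+W]$, which is contained in $[0,M]$.

**Definition 8.** *Block $g$ is **regular** for $s$ if its window contains no corner of any $\varphi_{g,j}$, $j\in J$. Otherwise it is **irregular**.*

**Lemma 5.** *The offsets can be chosen so that every statement of the refutation has at most $\theta$ irregular blocks.*

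Proof. Choose the offsets independently and uniformly. For a given statement, a block is irregular with probability at most $|J|(2k+2)(2W+1)/P\le\varepsilon$. The probability that more than $\theta$ blocks are irregular is therefore at most $2^{\gamma N}\varepsilon^\theta=2^{-N}$. There are fewer than $2^N$ statements. ■

Fix such offsets. Given $X\in\{-W,\dots,W\}^J$, a **completion** of $X$ in block $g$ is an assignment of the block with exactly $o_g+X_j$ ones in each class $(g,j)$. A **best completion** for $(\sigma,c)$ is one that maximizes the contribution to $cx$ among the completions compatible with $\sigma$.

Let $g$ be regular for $s$. The window is either contained in the domain of $\varphi_{g,j}$ or disjoint from it. If it is contained in all these domains, then every $X$ has a best completion, whose contribution is

$$\text{constant}+\hat c_g\cdot X \tag{6}$$

for a small vector $\hat c_g\in\mathbb Z^J$. Otherwise no completion is compatible with $\sigma$, and we put $\hat c_g=0$.

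### 6.2 Admissible states

**Definition 9.** *A **state** is a pair $(\mathbf u,z)$, where $\mathbf u$ assigns a type $u_g$ to each block and $z$ is a unit flow. A **point** of the state is an $x\in\{0,1\}^n$ that, in each block $g$, is a completion of some element of $\mathcal K(u_g,z_g)$.*

Every state has points. Let $x$ be a point of $(\mathbf u,z)$ and let $v^*$ be the sink of $z$. From (1) and $R\mathbf1=0$ we get $w_e(x)=\Lambda z_e$, and hence

$$\omega_v(x)=\Lambda[v=v_0]-\Lambda[v=v^*]. \tag{7}$$

Let $I(\mathbf u)$ consist of those edges of each bundle $g$ whose index belongs to $T_{u_g}$. Then $|I(\mathbf u)|\le\tau\gamma N\le LN/2$. For each $\mathbf u$ we fix a layer $t(\mathbf u)$ that contains at most $N/2$ of these edges.

Block $g$ is **mismatched** for $s$ and $\mathbf u$ if it is regular for $s$, $\hat c_g\ne0$ and $u(\hat c_g)\ne u_g$. Let $F(s,\mathbf u)$ be the union of

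- the set $I(\mathbf u)$;
- the bundles of the irregular blocks;
- the bundles of the mismatched blocks, provided that there are at most $\theta$ of them.

This set has at most $2\theta L=N/10$ edges outside $I(\mathbf u)$. Thus, for a given $\mathbf u$, the union of any three such sets is $t(\mathbf u)$-light.

**Definition 10.** *A state $(\mathbf u,z)$ is **admissible** for $s$ if $z$ is $(F(s,\mathbf u),t(\mathbf u))$-free. The statement $s$ is **safe** if it is satisfied by every point of every state that is admissible for it.*

By claim (3) of Lemma 4, applied to the zero flow, every statement of the refutation has an admissible state. In particular, the last statement $(\emptyset,0,-1)$ is not safe.

**Lemma 6.** *Let $s=(\sigma,c,d)$ be a statement of the refutation. Suppose that some point of an admissible state extends $\sigma$. Among all such points and states, choose $x$ and $(\mathbf u,z)$ maximizing $cx$. Call a block **special** if it is irregular or mismatched for $s$ and $\mathbf u$, and **ordinary** otherwise. Then*

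*(1) $F(s,\mathbf u)$ contains the bundles of all special blocks.*

*(2) Let $z'$ be a unit flow that agrees with $z$ on $F(s,\mathbf u)$. Let $x'$ agree with $x$ on the special blocks. In each ordinary block $g$, let $x'$ be a best completion for $(\sigma,c)$ of any element of $\mathcal K(u_g,z'_g)$. Then $x'$ is a point of $(\mathbf u,z')$, it extends $\sigma$, and $cx'\ge cx$.*

Proof. Since $x$ extends $\sigma$, formula (6) applies to every regular block.

(1) Suppose that more than $\theta$ blocks are mismatched. Obtain $\mathbf u^*$ from $\mathbf u$ by giving each of them the type $u(\hat c_g)$.

Let $F_0$ be the union of the bundles of the irregular blocks. Then $|F_0|\le\theta L=N/20$, and $z$ is $(F_0,t(\mathbf u))$-free. By claim (3) of Lemma 4, there is a flow $z^*$ that agrees with $z$ on $F_0$ and makes $(\mathbf u^*,z^*)$ admissible for $s$.

Let $x^*$ agree with $x$ on the irregular blocks and be a best completion of $Y(u^*_g,z^*_g)$ in each regular block. It is a point of $(\mathbf u^*,z^*)$ that extends $\sigma$. By (1) and (6), the contribution of a regular block increases by at least

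$$\hat c_g\cdot(q_{u^*_g}-q_{u_g})-2k\kappa .$$

The first term is at least $\Gamma$ for a mismatched block, by Lemma 2, and is zero for the other blocks. Therefore

$$cx^*-cx>\theta\Gamma-2k\kappa\gamma N=0,$$

which contradicts the choice of $x$.

(2) By claim (1), $z'_g=z_g$ for every special block. So $x'$ is a point of $(\mathbf u,z')$, and it extends $\sigma$.

In an ordinary block, $\hat c_g$ is zero or has type $u_g$, so it belongs to $V_{u_g}$. Also $z'_g$ and $z_g$ agree on $T_{u_g}$. By Lemma 3 and (6), the contribution of this block to $cx'$ is at least its contribution to $cx$. ■

### 6.3 Both rules preserve safety

**Proposition 3.** *Every statement of the refutation is safe.*

Proof. We use induction along the refutation. Let $s=(\sigma,c,d)$ be a statement whose predecessors are safe. If no point of an admissible state extends $\sigma$, there is nothing to prove. Otherwise take $x$ and $(\mathbf u,z)$ as in Lemma 6. It suffices to show that $cx\le d$. Write $F=F(s,\mathbf u)$ and $t=t(\mathbf u)$.

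*Two-premise rule.* Let $s_1$ and $s_2$ be the premises. The set

$$F'=F\cup F(s_1,\mathbf u)\cup F(s_2,\mathbf u)$$

is $t$-light. By claim (3) of Lemma 4, some $(F',t)$-free flow $z'$ agrees with $z$ on $F$. The state $(\mathbf u,z')$ is admissible for both premises.

Take $x'$ as in claim (2) of Lemma 6. It satisfies $s_1$ and $s_2$, and hence $s$. As it extends $\sigma$, we obtain $cx\le cx'\le d$.

*Surrogate rule.* We construct a random 0-1 point $\tilde x$ in two steps.

First, claim (2) of Lemma 4 gives more than $N/2$ flows with distinct sinks that are $(F,t)$-free and agree with $z$ on $F$. Choose one of them, $\tilde z$, uniformly.

Next, let $\tilde x$ agree with $x$ on the special blocks. In each ordinary block $g$, choose a tip of $\mathcal K(u_g,\tilde z_g)$ uniformly, and let $\tilde x$ be a best completion of it for $(\sigma,c)$. By Lemma 6, every outcome $\tilde x$ is a point of $(\mathbf u,\tilde z)$, extends $\sigma$ and satisfies $c\tilde x\ge cx$.

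We claim that the mean of $\tilde x$ satisfies every inequality that may enter the surrogate constraint.

Each vertex is the sink of $\tilde z$ with probability less than $2/N$. By (7) and $N\ge4\Lambda$,

$$\mathbb E\,\omega_v(\tilde x)\ge\Lambda[v=v_0]-2\Lambda/N\ge\Lambda[v=v_0]-\tfrac12 .$$

So the mean satisfies the constraints (4).

Now let $s'=(\sigma',c',d')$ be an earlier statement with $\sigma'\subseteq\sigma$, and condition on $\tilde z$. By claim (3) of Lemma 4, some $(F\cup F(s',\mathbf u),t)$-free flow $z'$ agrees with $\tilde z$ on $F$. The state $(\mathbf u,z')$ is admissible for $s'$.

Consider an ordinary block $g$. Let $f(X)$ be the contribution to $c'x$ of a best completion of $X$ for $(\sigma,c')$. It is defined on all of $\{-W,\dots,W\}^J$, because the existence of a compatible completion depends only on $\sigma$. By Section 6.1, $f$ has the form required in Proposition 2.

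The expected contribution of block $g$ to $c'\tilde x$ is at most the average of $f$ over the tips of $\mathcal K(u_g,\tilde z_g)$. The vectors $\tilde z_g$ and $z'_g$ agree on $T_{u_g}$. By Proposition 2, this average is at most $f(X_g)$ for some $X_g\in\mathcal K(u_g,z'_g)$.

Let $x'$ agree with $x$ on the special blocks and be a best completion of $X_g$ for $(\sigma,c')$ in each ordinary block. Then $x'$ is a point of $(\mathbf u,z')$ that extends $\sigma$, and hence $\sigma'$. Since $s'$ is safe,

$$\mathbb E\,[\,c'\tilde x\mid\tilde z\,]\le c'x'\le d'.$$

Averaging over $\tilde z$ proves the claim.

Thus the mean of $\tilde x$ satisfies the surrogate constraint. That constraint is a single linear inequality, so at least one outcome $\tilde x$ satisfies it. This outcome is a 0-1 point that extends $\sigma$, and the rule gives $cx\le c\tilde x\le d$. ■

**Theorem 2.** *Every $k$-refutation of (4) has length at least $2^N$.*

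Proof. For a shorter refutation, Lemma 5 and Proposition 3 would show that the last statement is safe. We have seen that it is not. ■

### 6.4 The hierarchy

**Theorem 3.** *For every integer $k\ge1$ there are constants $\alpha,C>0$ and, for infinitely many $n$, a system of knapsack constraints in $n$ binary variables with the following properties.*

*(1) Its data are integers of absolute value at most $C$. Each constraint involves at most $C$ variables, and each variable occurs in at most $C$ constraints.*

*(2) Its cover formulation has an elementary $(k+1)$-refutation of length at most $Cn$. The system itself has a $(k+1)$-refutation of length at most $Cn$.*

*(3) Every $k$-refutation of the system, or of its cover formulation, has length at least $2^{\alpha n}$.*

Proof. Take (4) for large even $N$, and recall that $n/N$ depends only on $k$. Claim (1) was checked in Section 5.

Each of the $O(n)$ minimal cover inequalities follows from one constraint by the surrogate rule. Hence a refutation of the cover formulation becomes a refutation of (4) after adding $O(n)$ statements. Claims (2) and (3) now follow from Theorems 1 and 2. ■

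**Corollary 1.** *There are infeasible systems of knapsack constraints of bounded size for which $O(n)$ Chvátal-Gomory cuts with coefficients in $\{0,\pm1,\pm2\}$ make the LP relaxation infeasible, whereas branch-and-cut with cover cuts and branching on variables needs $2^{\Omega(n)}$ nodes and cuts in total. The lower bound holds even if the constraints are kept, all their maximal covers are appended, and covers of arbitrary surrogate constraints are generated at every node.*

Proof. Take $k=1$ in (4). The inequalities (5) are Chvátal-Gomory cuts, and they add up to $0\ge\Lambda$. The lower bound follows from Theorem 2 and the remarks after Definition 2. ■

In the usual syntactic calculus [8, 13], one adds two inequalities, multiplies an inequality by a positive integer, or divides it by a common divisor of its coefficients and rounds. The coefficient bound then applies also to the inequality written before a division.

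**Corollary 2.** *For every fixed $k\ge1$ there are unsatisfiable systems of $O(n)$ clauses of bounded width in $n$ variables such that*

*(1) their semantic cutting plane refutations have length $O(n)$ with coefficient bound $k+1$, and require length $2^{\Omega(n)}$ with bound $k$;*

*(2) their syntactic refutations have length $O(n)$ with coefficient bound $2k+2$, and require length $2^{\Omega(n)}$ with bound $2k+1$.*

Proof. Take the cover formulation of (4). Claim (1) is contained in Theorem 3.

For the upper bound in (2), the only divisions needed in Proposition 1 are by 2, and the inequalities divided have coefficients bounded by $2k+2$. A right-hand side is weakened by adding $0\ge-1$, which is the sum of two bounds.

For the lower bound, consider a syntactic refutation with bound $2k+1$. Keep only its final inequality and the results of divisions by integers at least 2. All of them have coefficients bounded by $k$. Each follows by rounding from a non-negative combination of clauses, bounds and earlier kept inequalities. They therefore form a $k$-refutation, and Theorem 3 applies. ■

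## 7 Conclusions

We have shown that, for every fixed $k$, raising the bound on the coefficients of the cuts from $k$ to $k+1$ can shorten a proof of infeasibility from $2^{\Omega(n)}$ to $O(n)$ steps. In particular, maximal covers cannot imitate cuts with coefficient 2 at a polynomial cost, even with surrogate constraints and branching on variables. The obstacle is not the identification of the covers: each of our constraints has bounded size, so all their maximal covers can be listed in linear total time.

The result concerns the worst case, and its constants are very large, so it makes no prediction about instances of practical size. It does not cover branching on general disjunctions. It would be of interest to know whether the same separation between $k$ and $k+1$ holds for clauses of width 3, or when $k$ grows polynomially with $n$.
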